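\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\oP}{o_{\mathbb{P}}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\fin}{\hat f_{\mathrm{inter}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}

\title{The norm cost of minimax optimal interpolation in large dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For an inner product kernel on the sphere and $n\asymp d^{\gamma}$, the minimum-norm interpolant is minimax optimal only in a thin part of the $(s,\gamma)$-plane, where $s$ is the source condition. We determine how much any other interpolant can gain. Among interpolants whose squared norm is at most $B$ times the minimum, the least error caused by fitting the noise is a staircase in $B$, which drops by a factor of order $d$ at explicit thresholds. We find its leading constant, and the exact factor $B^{*}(s,\gamma)$ below which every interpolant is sub-optimal and above which a minimax optimal one exists. No single factor suffices for the whole plane if the kernel is smooth, whereas one does for the Laplace kernel and for deep ReLU neural tangent kernels. For these rough kernels and $\log d\ll\log n\ll d$, the staircase turns into the power law $n^{1-B^{2}+o(1)}$.
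\end{abstract}

\section{Introduction}

Models that fit noisy labels exactly can still predict well. This is known as benign overfitting \cite{bartlett}, and the neural tangent kernel \cite{jacot} makes kernel regression a natural place to study it. For a network linearized at its initialization, the norm of the reproducing kernel Hilbert space measures how far the weights have moved, and gradient descent selects the interpolant of least norm. Most of the theory concerns this one interpolant.

In fixed dimension it is inconsistent for standard kernels \cite{rakhlin,buchholz}, and the failure is not peculiar to the minimizer. For a range of Sobolev kernels, including ReLU neural tangent kernels, \cite{haas} showed that every interpolant whose norm is within any constant factor of the minimum is inconsistent as well.

In large dimensions, where $n\asymp d^{\gamma}$, the minimum-norm interpolant can be consistent \cite{liang,ghorbani}. Zhang, Lu and Lin \cite{zll} found its exact rate under a source condition $s>0$. It is minimax optimal when $s$ is at most a threshold $\Gamma(\gamma)$, sub-optimal above the threshold, and inconsistent when $\gamma$ is an integer. Since $\Gamma(\gamma)\to0$ as $\gamma\to\infty$, most of their phase diagram is sub-optimal. This leaves open whether the loss belongs to the minimizer alone or, as in fixed dimension, to all interpolants of comparable norm.

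In this paper we show that the answer changes at a sharp constant. Let $\tau_k$ be the sum of the Taylor coefficients of the kernel from degree $k$ on, and let $d^{-\zeta}$ be the minimax rate. For non-integer $\gamma$, put
\[
B^{*}(s,\gamma)=\tau_{\lceil\gamma\rceil}\big/\tau_{\lceil\gamma+\zeta\rceil}.
\]
If $B<B^*$, every interpolant whose squared norm is at most $B$ times the minimum misses the minimax rate by a power of $d$, even one chosen with knowledge of the true function. If $B>B^*$, an explicit interpolant within this budget is minimax optimal. Both statements follow from an exact trade-off between norm and error, which also covers integer $\gamma$. On half of each interval $(l,l+1)$, $l\ge1$, the boundary $\Gamma(\gamma)$ survives a constant increase of the norm, and on the other half a vanishing increase moves it. Finally, although $\Gamma(\gamma)$ does not depend on the kernel, $B^{*}$ is unbounded for every smooth kernel and bounded for the Laplace kernel.

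\section{Preliminaries}

\subsection{Basic settings}

We observe $y_i=f^{*}(x_i)+\epsilon_i$, $i=1,\dots,n$, where the $x_i$ are i.i.d.\ uniform on $\mathbb{S}^{d}\subset\mathbb{R}^{d+1}$. The $\epsilon_i$ are i.i.d.\ and independent of the inputs. Their law is fixed, with mean zero, variance $\sigma^2>0$ and a finite fourth moment. We write $\|\cdot\|$ for the $L^2$ norm of the uniform distribution, $P_j$ for the projection onto spherical harmonics of degree $j$, and $N_j$ for its rank. For fixed $j$ we have $N_j\sim d^j/j!$.

Except in Theorem \ref{thm:super}, we assume $n\asymp d^{\gamma}$ for a fixed $\gamma>0$, and we put $m=\lceil\gamma\rceil$. For $k\ge m$ let $\omega_k=\lim n/N_k$. This limit is zero unless $k=\gamma$, in which case we assume that it exists. All limits are taken as $d\to\infty$, and `w.h.p.' means with probability tending to one.

\begin{assumption}[Inner product kernel]\label{as:kernel}
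The kernel is $\Phi(\langle x,x'\rangle)$, where $\Phi(t)=\sum_{j\ge0}a_jt^j$ does not depend on $d$, every $a_j$ is positive, and $\sum_j a_j<\infty$. We write $\tau_k=\sum_{j\ge k}a_j$.
\end{assumption}

This is the assumption of \cite{zll} without the requirement $\Phi\in C^\infty([-1,1])$. The kernel has an eigenvalue $\mu_j>0$ on the harmonics of degree $j$, and its reproducing kernel Hilbert space $\cH$ has the norm $\|f\|_{\cH}^2=\sum_j\mu_j^{-1}\|P_jf\|^2$.

\subsection{Source condition and minimax rate}

\begin{assumption}[Source condition]\label{as:source}
For fixed $s>0$ and $R>0$, the true function $f^*=f^*_d$ satisfies $\sum_j\mu_j^{-s}\|P_jf^*\|^2\le R$.
\end{assumption}

Our results hold for every such sequence $f_d^*$, and hence uniformly over this ball. Define
\[
p=\Big\lfloor\frac{\gamma}{1+s}\Big\rfloor,\qquad \zeta=\min\{\gamma-p,\ (p+1)s\}.
\]
The minimax rate over the ball is $d^{-\zeta}$ \cite[Theorem 3.1]{pinsker}. That theorem is stated for smooth $\Phi$. Its lower bound extends to Assumption \ref{as:kernel}, because by Lemma \ref{lem:eigen} our ball contains the ball of the smooth kernel $\Phi(t/2)$. As in \cite{zll}, an estimator is called minimax optimal if its squared error attains this rate in probability.

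One such estimator is the projection estimator. Let $\psi_j(x)\in\mathbb{R}^{N_j}$ list an orthonormal basis of the harmonics of degree $j$. For a finite set $J$ of degrees, put
\[
\tilde f_J(x)=\frac1n\sum_{i=1}^n y_i\sum_{j\in J}\psi_j(x_i)^\top\psi_j(x).
\]
We call an estimator $\tilde f$ a \emph{pilot} if $\|\tilde f\|_{\cH}^2=\oP(n)$ and $\sum_i(\tilde f-f^*)(x_i)^2=\oP(n)$. Lemma \ref{lem:pilot} shows that $\tilde f_{\{0,\dots,p\}}$ is a pilot with expected squared error $O(d^{-\zeta})$. It is the pilot we use unless another one is specified.

\subsection{Interpolants with a norm budget}

Let $\fin$ be the interpolant of least $\cH$-norm. For a \emph{budget} $B\ge1$, define
\[
\cI(B)=\big\{f\in\cH:\ f(x_i)=y_i\text{ for all }i,\ \ \|f\|_{\cH}^2\le B\|\fin\|_{\cH}^2\big\}.
\]
This set is convex and compact in $L^2$, and $\cI(1)=\{\fin\}$. We study
\[
\cE(B)=\min_{f\in\cI(B)}\|f-f^*\|^2
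\qquad\text{and}\qquad
\hat f_B=\mathop{\arg\min}_{f\in\cI(B)}\|f-\tilde f\|.
\]
A lower bound on $\cE(B)$ applies to every method that interpolates within the budget. The estimator $\hat f_B$ is one such method, and it uses only the data and the pilot.

\section{Main results}

Assumptions \ref{as:kernel} and \ref{as:source} are in force throughout this section. The trade-off is described by the functions
\begin{equation}\label{eq:g}
g_k(v)=\frac{v}{a_k}+\frac{\big(\sqrt{1+\omega_kv}-\sqrt v\,\big)^2}{\tau_{k+1}},\qquad v\ge0,\quad k\ge m.
\end{equation}
Each $g_k$ is strictly convex and tends to infinity, with $g_k(0)=1/\tau_{k+1}$ and $g_k'(0+)=-\infty$. For $k>\gamma$ its minimum is $1/\tau_k$. Put $\kappa=1/\min g_m$. Then $\kappa=\tau_m$ if $\gamma$ is not an integer. If $\gamma$ is an integer, Lemma \ref{lem:quad} shows that $\kappa\in(\tau_{m+1},\tau_m)$ is the positive root of $\kappa=\tau_{m+1}+a_m\kappa/(\kappa+\omega_ma_m)$. Define the thresholds
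\[
B_m=1,\qquad B_k=\kappa/\tau_k\quad(k>m),
\]
which increase to infinity. For $B\in(B_k,B_{k+1})$, let $v(B)>0$ be the smaller solution of $g_k(v)=B/\kappa$.

Our first theorem gives the price of interpolation on each step.

\begin{theorem}\label{thm:main}
Fix $k\ge m$ and $B\in(B_k,B_{k+1})$. Then
\begin{equation}\label{eq:lower}
\cE(B)\ge(1-\oP(1))\,\sigma^2v(B)\,\frac{n}{N_k}.
\end{equation}
Conversely, for every pilot $\tilde f$,
\begin{equation}\label{eq:upper}
\|\hat f_B-\tilde f\|^2\le(1+\oP(1))\,\sigma^2v(B)\,\frac{n}{N_k}.
\end{equation}
\end{theorem}

The price has order $d^{\gamma-k}$. When $k-\gamma<\zeta$ it dominates the error of the pilot, so $\hat f_B$ attains Eq.\eqref{eq:lower} with the same constant. When $k-\gamma>\zeta$ it is negligible at the minimax scale. For integer $\gamma$ the first step has constant height. Thus all of $\cI(B)$ is inconsistent for $B<\kappa/\tau_{\gamma+1}$, and $\hat f_B$ is consistent for $B>\kappa/\tau_{\gamma+1}$. Comparing the price with $d^{-\zeta}$ gives the phase diagram.

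\begin{corollary}\label{cor:phase}
Let $k^*=\lceil\gamma+\zeta\rceil$ and $B^*(s,\gamma)=\kappa/\tau_{k^*}$.
\begin{itemize}
\item[(i)] If $1\le B<B^*$, then $\cE(B)=\Omega_{\mathbb P}(d^{\gamma+1-k^*})$, which exceeds $d^{-\zeta}$ by a power of $d$.
\item[(ii)] If $B>B^*$, then $\hat f_B$ is minimax optimal.
\end{itemize}
In particular, for $B\in(B_k,B_{k+1})$, the set $\cI(B)$ contains a minimax optimal estimator if and only if
\begin{equation}\label{eq:Gammak}
s\le\Gamma_k(\gamma):=\begin{cases}(k-\gamma)/(\lceil2\gamma\rceil-k),&k<2\gamma,\\ \infty,&k\ge2\gamma.\end{cases}
\end{equation}
\end{corollary}

The first boundary $\Gamma_m(\gamma)$ equals the threshold $\Gamma(\gamma)$ of \cite{zll} unless $\gamma\in(l,l+1/2)$ for an integer $l\ge1$. Outside these intervals, then, no budget below $B_{m+1}$ enlarges their optimal region. Inside them,
\[
\Gamma(\gamma)=\frac{\gamma-l}{l}<\frac{l+1-\gamma}{l}=\Gamma_m(\gamma).
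\]
At $\gamma=1.1$, for instance, every fixed $B>1$ moves the boundary from $0.1$ to at least $0.9$. The next theorem finds the budget at which this happens. It does not depend on the kernel.

\begin{theorem}\label{thm:fine}
Let $\gamma\in(l,l+1/2)$ for an integer $l\ge1$, and let $s>(\gamma-l)/l$. Take $B=1+\beta N_l/n$ with $\beta\ge0$ fixed. If $\beta<1$, then $\cE(B)$ and $\|\hat f_B-f^*\|^2$ both equal
\[
(1+\oP(1))\,(1-\sqrt\beta)^2\,\sigma^2N_l/n.
\]
If $\beta>1$, then $\|\hat f_B-f^*\|^2=\OP(d^{-\zeta}+d^{\gamma-l-1})$.
\end{theorem}

The critical budget $B^*$ is also reached by ordinary kernel interpolation, once finitely many Taylor coefficients are deleted. In the following theorem the source condition and the norm still refer to $\Phi$.

\begin{theorem}\label{thm:delete}
Let $\check f$ be the minimum-norm interpolant of the kernel $\check\Phi(t)=\Phi(t)-\sum_{p<j<k^*}a_jt^j$. Then
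\[
\|\check f-f^*\|^2=\OP(d^{-\zeta})\qquad\text{and}\qquad \|\check f\|_{\cH}^2=\big(B^*(s,\gamma)+\oP(1)\big)\|\fin\|_{\cH}^2.
\]
\end{theorem}

Thus for every $s>0$ and $\gamma>0$, integers included, some kernel that does not depend on $d$ interpolates at the minimax rate.

We next ask whether one budget can serve the whole plane. The answer depends on the behavior of $\Phi$ at $t=1$. Call $\Phi$ \emph{rough of order} $\alpha\in(0,1)$ if $\Phi(1)-\Phi(t)\sim c_\Phi(1-t)^{\alpha}$ as $t\uparrow1$, for some $c_\Phi>0$. The Laplace kernel $\exp(-\sqrt{2-2t})$ is rough of order $1/2$. So are the ReLU neural tangent kernels \cite{bietti}, which satisfy Assumption \ref{as:kernel} from two hidden layers on.

\begin{corollary}\label{cor:whole}
We have $\sup_{s,\gamma}B^*(s,\gamma)=\sup_{j\ge1}\tau_j/\tau_{2j}$. Moreover:
\begin{itemize}
\item[(i)] If $\Phi\in C^\infty([-1,1])$, then $\limsup_{\gamma\to\infty}B^*(s,\gamma)=\infty$ for every $s>0$.
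\item[(ii)] If $\Phi$ is rough of order $\alpha$, then $\sup_{s,\gamma}B^*(s,\gamma)<\infty$ and $\lim_{\gamma\to\infty}B^*(s,\gamma)=\big(\frac{1+2s}{1+s}\big)^{\alpha}$.
\end{itemize}
\end{corollary}

For example, the distance kernel $\Phi(t)=2-\sqrt{1-t}$ has $\tau_j/\tau_{j+1}=2j/(2j-1)\le(j+1)/j$, so the supremum equals $2$. For the Laplace kernel with $s=1$ and large $\gamma$, a norm $11\%$ above the minimum is enough. Table \ref{tab} compares a smooth kernel with a rough one.

\begin{table}[htbp]
\centering
\begin{tabular}{lcccc}
\toprule
$\gamma$ & $1.5$ & $3.5$ & $5.5$ & $7.5$\\
\midrule
Rate of $\fin$ \cite{zll} & $d^{-1/2}$ & $d^{-1/2}$ & $d^{-1/2}$ & $d^{-1/2}$\\
Minimax rate & $d^{-1}$ & $d^{-2}$ & $d^{-3}$ & $d^{-4}$\\
$B^*$ for the Gaussian kernel $e^{t-1}$ & $3.29$ & $32.0$ & $528$ & $1.2\times10^4$\\
$B^*$ for the distance kernel & $1.333$ & $1.270$ & $1.253$ & $1.245$\\
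\bottomrule
\end{tabular}
\caption{The critical budget for minimax optimal interpolation when $s=1$.}
\label{tab}
\end{table}

For rough kernels the steps become narrow as $\gamma$ grows. Our last theorem shows that they merge into a power law at all sample sizes between polynomial and exponential.

\begin{theorem}\label{thm:super}
Let $\Phi$ be rough of order $\alpha$, and suppose that $\log d\ll\log n\ll d$. Use the pilot $\tilde f_J$ with $J=\{j:\mu_j\ge n^{-1/(1+s)}\}$. For all fixed $B>1$ and $\delta>0$,
\[
\cE(B)\ge n^{1-B^{1/\alpha}-\delta}\quad\text{w.h.p.},
\qquad
\|\hat f_B-f^*\|^2=\OP\big(n^{1-B^{1/\alpha}+\delta}+n^{-s/(1+s)}\big).
\]
\end{theorem}

The two exponents match for all $B$ up to the limit in Corollary \ref{cor:whole}(ii).

\section{Discussion}

\subsection{Comparison with related works}

The closest work is \cite{zll}, which treats $B=1$. Recently \cite{path} showed that the same boundary $\Gamma(\gamma)$ decides whether spectral algorithms stay optimal as their regularization is removed. Sharp asymptotics for kernel ridge regression and its ridgeless limit were obtained in \cite{misiakiewicz,saeed}, and \cite{medvedev} studied super-polynomial sample sizes under a Gaussian universality ansatz. In all of these papers the interpolant is the minimum-norm one. Our lower bounds hold simultaneously for all interpolants in a norm ball and for each true function in the source ball. They need no lower bound on the energy of the signal.

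The class $\cI(B)$ follows the norm condition of \cite{haas}, where in fixed dimension no constant budget gives consistency. In large dimensions, for the same neural tangent kernels, one constant budget gives the minimax rate at every $(s,\gamma)$. The idea of adding spikes to a good estimator is also in \cite{haas}, among other places. Our upper bounds use it, and what they add is the least norm that the spikes can have.

In linear regression, \cite{muthukumar} introduced the interpolant of least risk, and \cite{oravkin,ghosh} developed the subject further. There the obstruction is the number of features. In $\cH$ this number is infinite, and without a norm constraint the least risk is zero. The growth of the norm of near-interpolants under power-law spectra was studied in \cite{wang}.

The \emph{worst} interpolant in a norm ball was analyzed in \cite{zhou,koehler,yang}, and \cite{zhou} also compared the norms of the minimum-norm and minimum-risk interpolants in a Gaussian model. We handle the norm constraint by Lagrangian duality, as \cite{zhou,yang,cheng,ghosh} do for their constrained problems. The random matrix estimates that we use are due to \cite{ghorbani,misiakiewicz,luyau,vershynin}. To our knowledge, the thresholds $B_k$ and the phase diagram that they determine are new.

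Like those of \cite{zll}, our bounds for interpolants hold in probability. We do not determine the error when $B$ equals a threshold $B_k>1$ exactly, or when $\beta=1$ in Theorem \ref{thm:fine}.

\subsection{Other input distributions}

No other input distribution on the sphere lowers the price in Theorem \ref{thm:main} on the steps $k>\gamma$. Since the minimum norm depends on the distribution, we state the budget in absolute terms. Under the uniform distribution, $\|\fin\|_\cH^2$ is asymptotic to $n\sigma^2/\kappa$ by Lemma \ref{lem:norm}.

\begin{proposition}\label{prop:any}
Let Assumption \ref{as:kernel} hold. Suppose that the inputs are i.i.d.\ from an arbitrary distribution $\nu=\nu_d$ on $\mathbb S^d$ and that $\|f^*\|_{L^2(\nu)}=O(1)$. Fix an integer $k>\gamma$ and $B\in(B_k,B_{k+1})$. Then, uniformly over all interpolants $f$ with $\|f\|_\cH^2\le Bn\sigma^2/\kappa$,
\[
\|f-f^*\|_{L^2(\nu)}^2\ge(1-\oP(1))\,\sigma^2v(B)\,n/N_k .
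\]
\end{proposition}

\section{Proof}

\subsection{More notations}

Write $Y$ and $\epsilon$ for the vectors of labels and noise, and $f(X)=(f(x_i))_{i\le n}$. The addition formula reads $\psi_j(x)^\top\psi_j(x')=N_jq_j(\langle x,x'\rangle)$, where $q_j$ is the Gegenbauer polynomial with $q_j(1)=1$. Let $\Psi_j\in\mathbb R^{n\times N_j}$ have rows $\psi_j(x_i)^\top$, and put
\[
Q_j=\Psi_j\Psi_j^\top/N_j,\qquad b_j=N_j\mu_j,\qquad K_j=b_jQ_j .
\]
Each $Q_j$ is positive semi-definite with unit diagonal, and $K=\sum_jK_j$ is the kernel matrix. A subscript such as $\le l$ denotes a sum over those degrees for $K$, $N$ and $P$, and a concatenation for $\Psi$. Constants $C$ do not depend on $d$. We often use three standard facts.
\begin{itemize}
\item[(F1)] In a reproducing kernel Hilbert space $\mathcal G$ with kernel matrix $W$, we have $|z^\top f(X)|\le\|f\|_{\mathcal G}(z^\top Wz)^{1/2}$. If $W$ is invertible, then $\min\{\|f\|_{\mathcal G}^2:f(X)=r\}=r^\top W^{-1}r$.
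\item[(F2)] For deterministic $f$, Markov's inequality gives $\|f(X)\|_2^2=\OP(n\|f\|^2)$.
\item[(F3)] If a symmetric matrix $M$ depends only on the inputs, then given the inputs, $\epsilon^\top M\epsilon$ has mean $\sigma^2\tr M$ and variance at most $C\|M\|_F^2$.
\end{itemize}

\subsection{Eigenvalues and kernel matrices}

Let $(Z_i)_{i\ge0}$ be the Markov chain that starts at $0$ and moves from $j$ to $j-1$ with probability $j/(2j+d-1)$, and to $j+1$ otherwise. The first lemma collects known facts. We include a proof because $\Phi$ need not be smooth.

\begin{lemma}\label{lem:eigen}
For any non-negative summable coefficients $(a_j)$, we have $b_j=\sum_ia_i\,\mathrm{pr}(Z_i=j)$. In particular, each $\mu_j$ is non-decreasing in the coefficients. For every $k$,
\[
\sum_{j\ge k}b_j\le\tau_k,\qquad \sup_{j\ge k}\mu_j\le\tau_k/N_k,
\]
and for fixed $k$ we have $b_k\to a_k$ and $\sum_{j\ge k}b_j\to\tau_k$.
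\end{lemma}

\begin{proof}
The three-term recurrence
\[
tq_j(t)=\frac{j}{2j+d-1}q_{j-1}(t)+\frac{j+d-1}{2j+d-1}q_{j+1}(t)
\]
gives $t^i=E\,q_{Z_i}(t)$. Since $\Phi=\sum_jb_jq_j$, the formula for $b_j$ follows. The inequalities hold because $Z_i\le i$ and $N_j$ increases with $j$. The limits follow by dominated convergence, since $\mathrm{pr}(Z_i=i)\to1$ for fixed $i$.
\end{proof}

Under our assumptions, it follows that $\mu_k\asymp d^{-k}$ and
\begin{equation}\label{eq:tail}
\|P_{\ge k}f^*\|^2=O(d^{-ks})\qquad\text{for each fixed }k\ge0 .
\end{equation}

We quote the next lemma without proof. Parts (a) and (b) come from Proposition 3 and Lemma 11 of \cite{ghorbani}; see also \cite[Section 5.2]{zll}. For integer $\gamma$, part (a) follows from the case $\gamma+1/2$ by passing to a principal submatrix. Part (c) is \cite[Theorem 2]{misiakiewicz}; see also \cite{luyau}.

\begin{lemma}\label{lem:rmt}
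Let $n\asymp d^\gamma$.
\begin{itemize}
\item[(a)] $\sup_{j>\gamma}\|Q_j-\mathrm I\|_\op=\oP(1)$.
\item[(b)] For each integer $0\le j<\gamma$, $\|\Psi_{\le j}^\top\Psi_{\le j}/n-\mathrm I\|_\op=\oP(1)$.
\item[(c)] If $\gamma$ is an integer, the spectral distribution of $Q_\gamma$ converges in probability to the Marchenko--Pastur law with mean one and ratio $\omega_\gamma$.
\end{itemize}
\end{lemma}

The following is Theorem 5.62 of \cite{vershynin}, applied to the independent isotropic vectors $\psi_j(x_i)$, which have norm $N_j^{1/2}$. It is needed only for Theorem \ref{thm:super}.

\begin{lemma}\label{lem:versh}
There is an absolute constant $C$ such that, whenever $N_j\ge n$,
\[
E\|Q_j-\mathrm I\|_\op\le C\Big(\log n\cdot E\max_i\sum_{i'\ne i}q_j(\langle x_i,x_{i'}\rangle)^2\Big)^{1/2}.
\]
\end{lemma}

\subsection{Main proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{thm:main}]
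For fixed $t>0$, put $T=tN_k$ and $\|f\|_t^2=\|f\|_\cH^2+T\|f\|^2$. This is the norm of the kernel with eigenvalues $\mu_j/(1+T\mu_j)$, whose kernel matrix is
\begin{equation}\label{eq:W}
W_t=\sum_jw_jQ_j,\qquad w_j=\frac{b_j}{1+T\mu_j}.
\end{equation}
By Lemma \ref{lem:eigen}, $T\mu_j\to\infty$ for $j<k$, $T\mu_k\to ta_k$, and $\sup_{j>k}T\mu_j\to0$. Hence $w_j\to0$ for $j<k$, $w_k\to(t+1/a_k)^{-1}$, and $\sum_{j>k}w_j\to\tau_{k+1}$. Lemma \ref{lem:quad} gives
\begin{equation}\label{eq:lagr}
\frac{r^\top W_t^{-1}r}{n\sigma^2}=h_k(t)+\oP(1),\qquad h_k(t):=\min_{v\ge0}\{g_k(v)+tv\},
\end{equation}
for every random vector $r$ with $\|r-\epsilon\|_2^2=\oP(n)$. Since $g_k$ is strictly convex,
\begin{equation}\label{eq:legendre}
t=-g_k'(v)>0\quad\Longrightarrow\quad h_k(t)=g_k(v)+tv\ \text{ and }\ h_k'(t)=v .
\end{equation}

\emph{Lower bound.} Take $t=-g_k'(v(B))$, which is positive because $v(B)$ lies to the left of the minimizer of $g_k$. The quadratic functional $F(f)=\|f\|_\cH^2+T\|f-f^*\|^2$ is minimized over $\cH$ at the deterministic function
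\[
f_t=\sum_j\frac{T\mu_j}{1+T\mu_j}P_jf^*,
\]
and therefore
\begin{equation}\label{eq:square}
F(f)=F(f_t)+\|f-f_t\|_t^2\ge\|f-f_t\|_t^2 .
\end{equation}
We have $\|f^*-f_t\|\to0$, because $T\mu_j\to\infty$ for $j<m$ and $\|P_{\ge m}f^*\|\to0$. By (F2), Eq.\eqref{eq:lagr} applies to $r=Y-f_t(X)$. If $f$ interpolates, then $(f-f_t)(X)=r$. So (F1) and Eq.\eqref{eq:legendre} give, for all interpolants at once,
\begin{equation}\label{eq:F}
\|f\|_\cH^2+tN_k\|f-f^*\|^2\ge n\sigma^2\big(B/\kappa+t\,v(B)-\oP(1)\big).
\end{equation}
On $\cI(B)$ we have $\|f\|_\cH^2\le n\sigma^2(B/\kappa+\oP(1))$ by Lemma \ref{lem:norm}. Subtracting proves Eq.\eqref{eq:lower}.

\emph{Upper bound.} Fix $v'$ strictly between $v(B)$ and the minimizer of $g_k$, and take $t=-g_k'(v')$. By the definition of a pilot, Eq.\eqref{eq:lagr} applies to $r=Y-\tilde f(X)$. Let $e$ minimize $\|e\|_t$ subject to $e(X)=r$, and put
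\[
L(t')=\frac{r^\top W_{t'}^{-1}r}{n\sigma^2},\qquad V=\frac{N_k\|e\|^2}{n\sigma^2}.
\]
For $0<\delta<t$, the function $e$ is feasible for the problems with parameter $t\pm\delta$. Hence $L(t\pm\delta)\le L(t)\pm\delta V$, that is,
\[
\frac{L(t+\delta)-L(t)}{\delta}\le V\le\frac{L(t)-L(t-\delta)}{\delta}.
\]
Letting $d\to\infty$ and then $\delta\to0$ gives $V=h_k'(t)+\oP(1)=v'+\oP(1)$. Consequently,
\[
\|e\|_\cH^2/(n\sigma^2)=L(t)-tV=g_k(v')+\oP(1),
\]
and $g_k(v')<B/\kappa$. The function $\tilde f+e$ interpolates, and $\|\tilde f\|_\cH^2=\oP(n)$. By Lemma \ref{lem:norm}, it belongs to $\cI(B)$ w.h.p. On this event,
\[
\|\hat f_B-\tilde f\|^2\le\|e\|^2=(v'+\oP(1))\,\sigma^2n/N_k .
\]
Letting $v'\downarrow v(B)$ proves Eq.\eqref{eq:upper}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:phase}]
Since $\zeta>0$, we have $k^*>\gamma$, and so $B^*=B_{k^*}$. The sets $\cI(B)$ increase with $B$. In case (i) we have $k^*>m$, and we apply Eq.\eqref{eq:lower} to a budget in $(B_{k^*-1},B_{k^*})$ that exceeds $B$. Here $\gamma+1-k^*>-\zeta$. In case (ii) we apply Eq.\eqref{eq:upper} to a budget in $(B_{k^*},B_{k^*+1})$ that is smaller than $B$. The squared distance from $\tilde f$ to $\cI(B)$ is then $\OP(d^{\gamma-k^*})=\OP(d^{-\zeta})$.

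It remains to show that $k\ge k^*$, that is, $\zeta\le k-\gamma$, is equivalent to Eq.\eqref{eq:Gammak}. From $ps\le\gamma-p$ and $\gamma-p-1<(p+1)s$ we obtain
\[
\zeta=\max_{j=0,1,\dots}\min\{\gamma-j,\ (j+1)s\}.
\]
Thus $\zeta\le k-\gamma$ if and only if $(j+1)s\le k-\gamma$ for all integers $0\le j<2\gamma-k$. There is no such $j$ if $k\ge2\gamma$. Otherwise the largest one has $j+1=\lceil2\gamma\rceil-k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fine}]
Put $\rho^2=\sigma^2N_l/n\asymp d^{l-\gamma}$. The condition on $s$ gives $p<l$ and $\zeta\ge\min\{\gamma-l+1,\,ls\}>\gamma-l$. Hence $\|\tilde f-f^*\|=\oP(\rho)$. By Eq.\eqref{eq:tail}, Lemmas \ref{lem:eigen} and \ref{lem:norm}, and $\gamma<l+1/2$,
\begin{equation}\label{eq:high}
\|P_{>l}f^*\|=o(\rho),\qquad \sup_{f\in\cI(B)}\|P_{>l}f\|^2\le\frac{\tau_{l+1}}{N_{l+1}}B\|\fin\|_\cH^2=\OP(d^{\gamma-l-1})=\oP(\rho^2).
\end{equation}

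We now describe the low-degree parts of $\cI(B)$. Write $\Psi=\Psi_{\le l}$, and let $\Sigma$ be the diagonal matrix of the corresponding eigenvalues. Let $\theta^*$ and $\hat\theta$ be the coefficient vectors of $P_{\le l}f^*$ and $P_{\le l}\fin$. By (F1), the least squared norm of an interpolant with low-degree coefficients $\theta$ is
\[
\theta^\top\Sigma^{-1}\theta+(Y-\Psi\theta)^\top K_{>l}^{-1}(Y-\Psi\theta)=\|\fin\|_\cH^2+(\theta-\hat\theta)^\top A(\theta-\hat\theta),
\]
where $A=\Sigma^{-1}+\Psi^\top K_{>l}^{-1}\Psi$. Lemmas \ref{lem:eigen} and \ref{lem:rmt} give $K_{>l}=\tau_{l+1}(\mathrm I+\oP(1))$ and $A=(n/\tau_{l+1})(\mathrm I+\oP(1))$ in operator norm. Lemma \ref{lem:norm} gives
\[
(B-1)\|\fin\|_\cH^2=(\beta+\oP(1))\,\rho^2n/\tau_{l+1}.
\]
Therefore $P_{\le l}\cI(B)$ is an ellipsoid with center $\hat\theta$, and all its semi-axes equal $(\sqrt\beta+\oP(1))\rho$.

Next we locate the center. With $M=A^{-1}\Psi^\top K_{>l}^{-1}$,
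\[
\hat\theta-\theta^*=M\epsilon+M\,(P_{>l}f^*)(X)-A^{-1}\Sigma^{-1}\theta^*,\qquad MM^\top=(\mathrm I+\oP(1))/n .
\]
Since $N_{\le l}\sim N_l\to\infty$, (F3) gives $\|M\epsilon\|_2=(1+\oP(1))\rho$. The second term is $\oP(\rho)$ by (F2) and Eq.\eqref{eq:high}. The third is $\OP(d^l/n)=\oP(\rho)$. So $\|\hat\theta-\theta^*\|_2=(1+\oP(1))\rho$.

If $\beta<1$, the distance from $\theta^*$ to the ellipsoid is $(1-\sqrt\beta+\oP(1))\rho$. By Eq.\eqref{eq:high}, so is $\cE(B)^{1/2}$. The claim for $\hat f_B$ follows from
\[
\cE(B)^{1/2}\le\|\hat f_B-f^*\|\le\cE(B)^{1/2}+2\|\tilde f-f^*\|.
\]
If $\beta>1$, the ellipsoid contains $\tilde f$ w.h.p. Then Eq.\eqref{eq:high} gives $\|\hat f_B-\tilde f\|^2=\OP(d^{\gamma-l-1})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:delete}]
Write $k=k^*$, and mark all objects that belong to $\check\Phi$ with a check. For $j>p$, the eigenvalue $\check\mu_j$ comes only from $\sum_{i\ge k}a_it^i$, which is at most $\tau_k|t|^k$ in absolute value. Parseval's identity gives
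\begin{equation}\label{eq:parseval}
\sum_{j>p}N_j\check\mu_j^2\le\tau_k^2\,E\langle x,x'\rangle^{2k}=O(d^{-k}).
\end{equation}
Hence $\bar\mu:=\sup_{j>p}\check\mu_j=O(d^{-(k+p+1)/2})$. Since $\zeta>\gamma-p-1$, we have $k+p+1>2\gamma$, and so $n\bar\mu=O(d^{-\delta})$ for some $\delta>0$.

Apply Lemma \ref{lem:rmt}(b) to a sample of size $\lceil nd^{\delta}\rceil$ that contains ours. It shows that $\|\Psi_{\le\lfloor\gamma\rfloor}\|_\op^2\le Cnd^\delta$ w.h.p. Together with Lemma \ref{lem:rmt}(a), this gives, w.h.p.,
\[
\|\check K_{>p}\|_\op\le\bar\mu\|\Psi_{\le\lfloor\gamma\rfloor}\|_\op^2+\sum_{j>\gamma}\check b_j\|Q_j\|_\op\le C,\qquad \|\check K^{-1}\|_\op\le C .
\]
For $f\in\check\cH$ we have $\|P_{>p}f\|^2\le\bar\mu\|f\|_{\check\cH}^2$. By Lemma \ref{lem:rmt}(b) and (F1), w.h.p.\ every such $f$ also satisfies
\[
n\|P_{\le p}f\|^2\le2\|(P_{\le p}f)(X)\|_2^2\le4\|f(X)\|_2^2+4\|\check K_{>p}\|_\op\|f\|_{\check\cH}^2 .
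\]
So, w.h.p.,
\begin{equation}\label{eq:sampling}
n\|f\|^2\le C\big(\|f(X)\|_2^2+\|f\|_{\check\cH}^2\big)\qquad\text{for all }f\in\check\cH .
\end{equation}

Let $G:\mathbb R^n\to\check\cH$ be the minimum-norm interpolation map. By Eq.\eqref{eq:sampling} and (F1), $\|Gz\|^2\le C\|z\|_2^2/n$ for all $z$. With $f_0=P_{\le p}f^*$ and $f_1=P_{>p}f^*$,
\[
\check f-f^*=\big(Gf_0(X)-f_0\big)+\big(Gf_1(X)-f_1\big)+P_{\le p}G\epsilon+P_{>p}G\epsilon .
\]
We bound the squared $L^2$ norms of the four terms in turn.
\begin{itemize}
\item The first term vanishes on the sample, and its squared $\check\cH$-norm is at most $\|f_0\|_{\check\cH}^2=O(d^p)$. By Eq.\eqref{eq:sampling} it contributes $\OP(d^{p-\gamma})$.
\item The second contributes $\OP(d^{-(p+1)s})$, by (F2) and Eq.\eqref{eq:tail}.
\item The map $P_{\le p}G$ has rank $O(d^p)$ and squared operator norm at most $C/n$. So the third term contributes $\OP(d^{p-\gamma})$.
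\item The fourth has conditional mean $\sigma^2\tr\big(\check K^{-2}\sum_{j>p}N_j\check\mu_j^2Q_j\big)$, which is at most $Cnd^{-k}$ by Eq.\eqref{eq:parseval}.
\end{itemize}
All four are $\OP(d^{-\zeta})$.

For the norm, apply Lemma \ref{lem:quad} with $w_j=\check b_j$ and $r=Y-f_0(X)$. Its hypotheses hold by Lemma \ref{lem:eigen}, because $p<m$. Since $\omega_k=0$, it gives $\|Gr\|_{\check\cH}^2=(1+\oP(1))n\sigma^2/\tau_k$. Also $\|Gf_0(X)\|_{\check\cH}^2=O(d^p)=o(n)$. As $\check\mu_j\le\mu_j$ for all $j$, Lemma \ref{lem:norm} yields
\[
\|\check f\|_\cH^2\le\|\check f\|_{\check\cH}^2=(B^*+\oP(1))\|\fin\|_\cH^2 .
\]
The matching lower bound is trivial if $B^*=1$. Otherwise it follows from Corollary \ref{cor:phase}(i), since $\check f$ is minimax optimal.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:whole}]
Since $\kappa\le\tau_m$ and $\zeta\le\gamma$, we have $B^*\le\tau_m/\tau_{2m}$. Equality holds when $\gamma\in(m-1/2,m)$ and $s\ge\gamma$. This proves the first claim. Now fix $s$ and put $c=(1+2s)/(1+s)$. The definition of $p$ gives $c\gamma\le\gamma+\zeta\le c\gamma+1$, so $k^*=c\gamma+O(1)$.

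(i) Suppose that $B^*(s,\gamma)\le M$ for all large $\gamma$, and fix $c'\in(1,c)$. Start from a large integer $j_0$, and let $j_{i+1}$ be the value of $k^*$ at $\gamma=j_i-1/2$. Then $j_{i+1}\ge c'j_i$ and $\tau_{j_{i+1}}\ge\tau_{j_i}/M$. So $\tau_j$ is bounded below by a fixed power of $j$ along this sequence. But if $\Phi\in C^\infty([-1,1])$, monotone convergence at $t=1$ gives $\sum_jj^ra_j<\infty$ for every $r$. Hence $\tau_j=O(j^{-r})$ for every $r$, a contradiction.

(ii) We have
\[
\sum_{j\ge0}\tau_{j+1}t^j=\frac{\Phi(1)-\Phi(t)}{1-t}\sim c_\Phi(1-t)^{\alpha-1}.
\]
Since $\tau_j$ is monotone, the Tauberian theorem for power series \cite[Section XIII.5]{feller} gives
\begin{equation}\label{eq:tauber}
\tau_j\sim c_\Phi'\,j^{-\alpha}\qquad\text{for some }c_\Phi'>0 .
\end{equation}
Both claims follow, because $\tau_{m+1}<\kappa\le\tau_m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:super}]
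We use Lemma \ref{lem:super} and its notation. For the lower bound, fix $u>B^{1/\alpha}$ and write $k=k_u$. Every interpolant $f$ satisfies
\[
\epsilon+(P_{\ge k}f^*)(X)=\big(P_{<k}(f-f^*)\big)(X)+(P_{\ge k}f)(X).
\]
Taking the inner product with $\epsilon$ and using (F1), we get
\[
(1+\oP(1))\,n\sigma^2\le\|f-f^*\|\,\|\Psi_{<k}^\top\epsilon\|_2+\|f\|_\cH\,(\epsilon^\top K_{\ge k}\epsilon)^{1/2}.
\]
By (F3) and parts (b) and (c) of the lemma, $\epsilon^\top K_{\ge k}\epsilon=(1+\oP(1))n\sigma^2u^{-\alpha}\tau_l$. By part (e), the last term is therefore at most $((Bu^{-\alpha})^{1/2}+\oP(1))n\sigma^2$ on $\cI(B)$, and $Bu^{-\alpha}<1$. Since $E\|\Psi_{<k}^\top\epsilon\|_2^2=\sigma^2nN_{<k}$, we conclude that $\cE(B)=\Omega_{\mathbb P}(n/N_{<k})$. By part (a), $n/N_{<k}\ge n^{1-u-o(1)}$. Taking $u$ close to $B^{1/\alpha}$ proves the lower bound.

For the upper bound, fix $u\in(1,B^{1/\alpha})$ and write $k=k_u$. By Lemma \ref{lem:pilot}, $\tilde f_J$ is a pilot with squared error $\OP(n^{-s/(1+s)})$. Let $e$ be the function of least norm in $P_{\ge k}\cH$ with $e(X)=Y-\tilde f_J(X)$. By (F1) and parts (b) and (d),
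\[
\|e\|_\cH^2=(1+\oP(1))\,u^\alpha n\sigma^2/\tau_l .
\]
Since $u^\alpha<B$, part (e) shows that $\tilde f_J+e\in\cI(B)$ w.h.p. On this event,
\[
\|\hat f_B-\tilde f_J\|^2\le\|e\|^2\le(\tau_k/N_k)\|e\|_\cH^2=\OP(n^{1-u+o(1)}).
\]
Again take $u$ close to $B^{1/\alpha}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:any}]
Take $t=-g_k'(v(B))$ and $T=tN_k$. Define $\|\cdot\|_t$ and $F$ as in the proof of Theorem \ref{thm:main}, with $L^2(\nu)$ in place of $L^2$, and let $f_t$ minimize $F$. Then Eq.\eqref{eq:square} still holds, and $F(f_t)\le F(0)$ gives $\|f_t-f^*\|_{L^2(\nu)}=O(1)$.

Write $\Phi_x=\Phi(\langle x,\cdot\rangle)$, and let $S=\int\Phi_x\otimes\Phi_x\,d\nu(x)$ be the covariance operator on $\cH$. The reproducing kernel of $\|\cdot\|_t$ is $H(x,x')=\langle\Phi_x,(\mathrm I+TS)^{-1}\Phi_{x'}\rangle_\cH$. Completing the square over Hilbert--Schmidt operators $A$ on $\cH$ gives
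\[
\int H(x,x)\,d\nu=\tr\big(S(\mathrm I+TS)^{-1}\big)=\min_A\Big\{\int\|(\mathrm I-A)\Phi_x\|_\cH^2\,d\nu+\frac{\|A\|_{\mathrm{HS}}^2}{T}\Big\}.
\]
For $A=\sum_j\frac{T\mu_j}{1+T\mu_j}P_j$ the integrand does not depend on $x$, and the expression in braces equals $\sum_jw_j$, with $w_j$ as in Eq.\eqref{eq:W}. This sum tends to $(t+1/a_k)^{-1}+\tau_{k+1}$, which equals $1/h_k(t)$ because $\omega_k=0$.

Let $W=(H(x_i,x_{i'}))_{i,i'}$. Since $0\le H(x,x)\le\tau_0$, the diagonal part of $\epsilon^\top W\epsilon$ has variance $O(n)$. The off-diagonal part has mean zero and variance at most
\[
2n^2\sigma^4\tr\big(S^2(\mathrm I+TS)^{-2}\big)\le2n^2\sigma^4\tau_0/T=o(n^2).
\]
Hence $\epsilon^\top W\epsilon\le n\sigma^2(1/h_k(t)+\oP(1))$. For every interpolant $f$,
\[
\epsilon^\top(f-f_t)(X)=\|\epsilon\|_2^2+\epsilon^\top(f^*-f_t)(X)=(1+\oP(1))\,n\sigma^2 .
\]
By (F1) and Eq.\eqref{eq:square}, $F(f)\ge n\sigma^2(h_k(t)-\oP(1))$. This is Eq.\eqref{eq:F} for $\nu$, and subtracting the bound on $\|f\|_\cH^2$ completes the proof.
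\end{proof}

\subsection{Auxiliary results}

The following lemma evaluates all the quadratic forms that occur when $n\asymp d^\gamma$.

\begin{lemma}\label{lem:quad}
Fix $k\ge m$. Let $w_j=w_j(d)\ge0$ be deterministic weights such that $w_j\to0$ for $m\le j<k$, $w_k\to a>0$, and $\sum_{j>k}w_j\to\tau>0$. Put $W=\sum_jw_jQ_j$. If a random vector $r$ satisfies $\|r-\epsilon\|_2^2=\oP(n)$, then $r^\top W^{-1}r/(n\sigma^2)$ converges in probability to the positive root $h$ of
\begin{equation}\label{eq:mp}
\frac1h=\tau+\frac{a}{1+\omega_kah}.
\end{equation}
Moreover, $h=\min_{v\ge0}\big\{v/a+(\sqrt{1+\omega_kv}-\sqrt v)^2/\tau\big\}$.
\end{lemma}

\begin{proof}
Let $W'=\sum_{j\ge m}w_jQ_j$. By Lemma \ref{lem:rmt}(a), $W\succeq W'\succeq(\tau/2)\mathrm I$ w.h.p. So replacing $r$ by $\epsilon$ changes the quadratic form by $\oP(n)$, and (F3) gives $r^\top W^{-1}r=\sigma^2\tr W^{-1}+\oP(n)$.

The matrix $W-W'$ has rank at most $N_{<m}=o(n)$, and hence so does $W^{-1}-W'^{-1}$. The matrix $W'-aQ_k-\tau\mathrm I$ has trace norm $\oP(n)$, by Lemma \ref{lem:rmt}(a) and $\tr Q_j=n$. All the inverses are bounded w.h.p., so
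\[
\tr W^{-1}=\tr(aQ_k+\tau\mathrm I)^{-1}+\oP(n).
\]
If $k>\gamma$, the normalized trace tends to $1/(a+\tau)$ by Lemma \ref{lem:rmt}(a). If $k=\gamma$, it converges by Lemma \ref{lem:rmt}(c), and Eq.\eqref{eq:mp} is the Marchenko--Pastur equation for its limit.

For the last claim, substitute $u=\sqrt{v/(1+\omega_kv)}$, which ranges over all $u\ge0$ with $\omega_ku^2<1$. The function to be minimized becomes
\[
\frac{u^2/a+(1-u)^2/\tau}{1-\omega_ku^2}.
\]
Its numerator minus $h$ times its denominator is $(1/a+\omega_kh)u^2+(1-u)^2/\tau-h$. By Eq.\eqref{eq:mp}, this quadratic has minimum zero, attained at $u_0=1-\tau h\in(0,1)$. At $u_0$ the denominator equals the numerator divided by $h$. It is therefore positive, and $u_0$ lies in the allowed range.
\end{proof}

The next lemma converts the relative budget into an absolute one. Formulas of this kind also appear in \cite{misiakiewicz}.

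\begin{lemma}\label{lem:norm}
If $n\asymp d^\gamma$, then $\|\fin\|_\cH^2=(1+\oP(1))\,n\sigma^2/\kappa$.
\end{lemma}

\begin{proof}
Put $f_0=P_{<m}f^*$ and $r=Y-f_0(X)$. By (F1),
\[
f_0(X)^\top K^{-1}f_0(X)\le\|f_0\|_\cH^2=O(d^{m-1})=o(n).
\]
By (F2) and Eq.\eqref{eq:tail}, $\|r-\epsilon\|_2^2=\oP(n)$. Lemma \ref{lem:quad} with $k=m$ and $w_j=b_j$ gives $r^\top K^{-1}r=(1+\oP(1))n\sigma^2/\kappa$. The triangle inequality for the norm $(z^\top K^{-1}z)^{1/2}$ completes the proof.
\end{proof}

The following lemma covers both choices of $J$ made in the paper.

\begin{lemma}\label{lem:pilot}
Let $\lambda_-=\min_{j\in J}\mu_j$, $\lambda_+=\sup_{j\notin J}\mu_j$ and $D=\sum_{j\in J}N_j$. Then $D\le\tau_0/\lambda_-$ and $E\|\tilde f_J-f^*\|^2\le CD/n+R\lambda_+^s$. If $\lambda_+\to0$ and $n\lambda_-\to\infty$, then $\tilde f_J$ is a pilot.
\end{lemma}

\begin{proof}
The bound on $D$ follows from $\sum_jN_j\mu_j=\tau_0$. The estimator is an average of $n$ independent functions with mean $\sum_{j\in J}P_jf^*$ and squared $L^2$ norm $Dy_i^2$. Together with Assumption \ref{as:source}, this gives the error bound. Next, $\|\tilde f_J\|_\cH^2\le\|\tilde f_J\|^2/\lambda_-=\oP(n)$. Finally,
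\[
\tilde f_J(x_1)=Dy_1/n+(1-1/n)\tilde f_J'(x_1),
\]
where $\tilde f_J'$ is the same estimator built from the other $n-1$ samples. It is independent of $x_1$, so the error bound gives $E(\tilde f_J-f^*)(x_1)^2\to0$.
\end{proof}

The last lemma replaces Lemmas \ref{lem:rmt} and \ref{lem:norm} beyond polynomial sample sizes.

\begin{lemma}\label{lem:super}
In the setting of Theorem \ref{thm:super}, let $l$ be the largest integer with $N_l\le n$. For fixed $u>0$, put $k_u=\lceil ul\rceil$ and $S_u=\sum_{j\ge k_u}b_j$. Then:
\begin{itemize}
\item[(a)] $N_{k_u}$ and $N_{\le k_u}$ are both $n^{u+o(1)}$;
\item[(b)] $S_u\sim u^{-\alpha}\tau_l$;
\item[(c)] $\|K_{\ge k_u}\|_F=\oP(n\tau_l)$;
\item[(d)] if $u>1$, then $\|K_{\ge k_u}/S_u-\mathrm I\|_\op=\oP(1)$;
\item[(e)] $\|\fin\|_\cH^2=(1+\oP(1))\,n\sigma^2/\tau_l$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $k=k_u$.

(a) From $\binom{d+j-1}{j}\le N_j\le\binom{d+j}{j}$ we get $(d/j)^j\le N_j\le(e(d+j)/j)^j$. The assumption on $n$ therefore gives $l\to\infty$ and $l=o(d)$. It follows that
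\begin{equation}\label{eq:logs}
\log n\sim l\log(d/l),\qquad \log N_k\sim ul\log(d/l),\qquad \log(d/\log n)\sim\log(d/l).
\end{equation}
Also $N_{\le k}\le(k+1)N_k$, and $k\le d=n^{o(1)}$ for large $d$.

(b) Put $z=1/2+4k/d$, which tends to $1/2$. From a state $j\le2k$, the chain $(Z_i)$ moves down with probability at most $2k/d$. From a state $j>2k$, it moves to a state that is at least $2k$. Hence $E\,2^{-Z_{i+1}}\le z\,E\,2^{-Z_i}+4^{-k}$, and so
\[
\mathrm{pr}(Z_i<k)\le2^k\Big(z^i+\frac{4^{-k}}{1-z}\Big).
\]
For fixed $\delta>0$, this tends to zero uniformly in $i\ge(1+\delta)k$. By Lemma \ref{lem:eigen},
\[
(1-o(1))\,\tau_{\lceil(1+\delta)k\rceil}\le S_u\le\tau_k .
\]
Now use Eq.\eqref{eq:tauber} and let $\delta\to0$.

(c) Orthogonality gives $E\|K_{\ge k}\|_F^2\le nS_u^2+n^2\sum_{j\ge k}b_j^2/N_j\le S_u^2(n+n^2/N_k)$.

(d) Since $K_{\ge k}/S_u$ is a convex combination of the $Q_j$, it suffices to show that $\sup_{j\ge k}E\|Q_j-\mathrm I\|_\op\to0$. For this we may assume $u\le2$. Put $t_0^2=8\log n/d$, which tends to zero. A coordinate of a uniform point on $\mathbb S^d$ or $\mathbb S^{d-1}$ exceeds $t_0$ in absolute value with probability at most $2e^{-dt_0^2/2}=2n^{-4}$. Laplace's integral formula states that
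\[
q_j(t)=E\big(t+\mathrm{i}\sqrt{1-t^2}\,U\big)^j,
\]
where $U$ is a coordinate of a uniform point on $\mathbb S^{d-1}$. For $|t|\le t_0$ and $j\ge k$, it follows from Eq.\eqref{eq:logs} that
\[
|q_j(t)|\le(2t_0^2)^{k/2}+2n^{-4}=n^{-u/2+o(1)} .
\]
Outside an event of probability $n^{-2}$, all inner products of distinct inputs lie in $[-t_0,t_0]$. Also $|q_j|\le1$ on $[-1,1]$. So the expectation on the right side of Lemma \ref{lem:versh} is at most $n^{1-u+o(1)}+n^{-1}$, uniformly in $j\ge k$. That lemma gives the claim.

(e) For $u>1$, interpolate by the constant $P_0f^*$ plus a function in $P_{\ge k}\cH$. The residual vector $Y-(P_0f^*)(X)$ has squared length $(1+\oP(1))n\sigma^2$, by Eq.\eqref{eq:tail} and (F2). So (F1), (b) and (d) give
\[
\|\fin\|_\cH^2\le(1+\oP(1))\,u^\alpha n\sigma^2/\tau_l .
\]
For $u<1$, let $\Pi$ be the orthogonal projection onto the kernel of $\Psi_{<k}^\top$, and put $\xi=\Pi\epsilon$. By (a), $\Pi$ has rank $n-o(n)$. So (F2) and (F3) give $\xi^\top Y=(1+\oP(1))n\sigma^2$. By (F3), (b) and (c),
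\[
\xi^\top K\xi=\epsilon^\top\Pi K_{\ge k}\Pi\epsilon\le(1+\oP(1))\,n\sigma^2u^{-\alpha}\tau_l .
\]
Then (F1) gives $\|\fin\|_\cH^2\ge(\xi^\top Y)^2/(\xi^\top K\xi)\ge(1-\oP(1))u^\alpha n\sigma^2/\tau_l$. Letting $u\to1$ from both sides completes the proof.
\end{proof}

\end{document}
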